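# Zone Pricing Loses Only a Double-Logarithmic Factor of Revenue in Undirected Networks with Route Choice

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network provider may charge each route any price, as long as the prices are envy-free and arbitrage-free. We determine, for every topology, how much of the optimal revenue one simple scheme retains. We consider undirected networks with symmetric prices and arbitrary link capacities. Users are price takers with concave utilities and bounded rates, and they choose their own routes. Under *zone pricing*, a route costs the maximum of its link prices, plus congestion prices on saturated links. We prove that, on every network, the worst-case ratio between the optimal revenue and the best zone pricing revenue is $\ln\ln h$ up to lower-order terms, where $h$ is the order of the largest clique minor. The ratio is therefore constant on planar networks and at most $(1+o(1))\ln\ln n$ on networks with $n$ nodes. In contrast, item pricing and uniform pricing both lose a factor $\Omega(\log n)$ on a line. The proof rests on a new sparse cover theorem, which also reduces the padding parameter of region intersection graphs over $K_h$-minor-free graphs from $O(h^2)$ to $O(\log h)$. With unlimited capacities and a bounded price range, near-optimal zone prices can be computed in single-exponential time in general, and in polynomial time on a line or on a single link over many time slots.**

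## I. Introduction

A provider that sells bandwidth between datacenters cannot price routes independently. A route should cost no less than any part of it, since otherwise one user envies another. It should also cost no more than its parts together, since otherwise a user splits her request. Zheng, Srikant and Chen [1] posed revenue maximization under these two requirements, called *envy-freeness* and *arbitrage-freeness*.

They studied two schemes. *Item pricing* adds up link prices along a route, and they optimized it on a single link and on rooted trees. *Uniform pricing* charges one price for all routes, and they showed that it does well when users have similar demands. They also pointed to the much larger class of all envy-free and arbitrage-free prices [1, footnote 4], and left capacity constraints open. This leaves a basic question. Is some simple scheme close to the best of this whole class, whatever the topology, the capacities and the demands?

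In this paper, we show that it suffices to replace the sum of link prices by their *maximum*. The resulting scheme has a familiar form. For each threshold, the links priced at or below it divide the datacenters into connected zones, and these zones are nested, like regions within continents. A transfer pays the price of the smallest zone containing both of its endpoints. Capacities are handled by adding congestion prices on saturated links.

Throughout, the network is undirected, prices do not depend on direction, and users have concave utilities, bounded rates and a free choice of routes. Let $h$ be the order of the largest clique minor of the network. Our contributions are as follows.

- For all capacities and all users, the optimal envy-free and arbitrage-free revenue is at most $\ln\ln h+2\ln\ln\ln h+O(1)$ times the best zone pricing revenue (Theorem 2). The bound needs no similarity among users. It does not depend on their number or on the range of prices.
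- On *every* network, there are users for which zone pricing loses a factor $\ln\ln h-\ln\ln\ln h-O(1)$ (Theorem 3). The same holds for any class of at most $\exp(h\ln^2h)$ price lists fixed in advance. Thus one graph parameter determines the loss, including its leading constant.
- On a line with $n$ nodes, where zone pricing loses a constant factor, item pricing and uniform pricing both lose $\Omega(\log n)$ (Theorem 4).
- We prove a sparse cover theorem for connected sets in minor-free graphs, valid under an arbitrary metric (Theorem 1). We need this generality because arbitrage-free prices need not be shortest-path distances in the network.
- With unlimited capacities and a bounded price range, dynamic programming finds near-optimal zone prices in time $3^n$ times a polynomial (Theorem 5). For a single link over many time slots, it gives a constant approximation in polynomial time, with no limit on request lengths (Theorem 6).

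The main theorems compare revenues. We do not claim a polynomial-time algorithm for general networks.

## II. Related Work

Shakkottai *et al.* [2] introduced the price of simplicity for a single link. Congestion prices as Lagrange multipliers go back to Kelly *et al.* [3]. Item pricing has logarithmic revenue guarantees with unlimited supply [4], [5], and Cheung and Swamy [6] used dual prices to handle limited supply. For the best item pricing, there is an approximation scheme on lines [7], and there are sublogarithmic approximations on trees [8] and cacti [9] and a logarithmic one on grids [10]. As in our model, the users in [9], [10] choose their routes. The benchmark in [7]–[10] is the best item pricing, which can be a logarithmic factor below ours. Requirements close to ours appear in [11] and in transport fare design [12]. The zone fares of [12], [13] count the zones traversed and so differ from our scheme.

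The closest revenue comparison is due to Chawla, Teng and Tzamos [14]. They showed that item pricing is within a logarithmic factor of the best arbitrage-free pricing of arbitrary bundles, and that no scheme with a short description does asymptotically better. Our results show that in networks with route choice a short description can do exponentially better. We adapt their random scaling argument to a capacitated market. On a complete graph with unlimited capacities, an $O(\log\log n)$ upper bound can be obtained by combining such scaling with the tree embeddings of [16], [17]. Capacities, the dependence on topology and the matching lower bound require more. Our example on the line adapts a laminar example from query pricing [15].

Padded decompositions of minor-free graphs were introduced by Klein, Plotkin and Rao [18]. Building on work for bounded treewidth [19], Conroy and Filtser [20] obtained covers with constant padding and polynomial overlap, and hence the optimal padding parameter $O(\log h)$. These results concern shortest-path metrics. Our metrics resemble those of region intersection graphs, for which Lee [21] proved padding parameter $O(h^2)$. Abrishami *et al.* [22] gave covers of such graphs with padding $O(h)$ and exponential overlap; see also [23]. Those bounds would lead to a revenue loss of order $\log h$ rather than $\log\log h$. Our proof uses the layering idea of [18], the width reduction idea of [19], [20], and the graph minor structure theorem [24] with the polynomial bounds of Gorsky, Seweryn and Wiederrecht [25].

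## III. Preliminaries

### A. System Model

**Network:** The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. Link $e$ has capacity $c_e\in(0,\infty]$. A *route* is a simple path, without orientation. We let $h$ be the largest order of a clique minor of $G$, raised to $16$ if it is smaller, so that all iterated logarithms are positive. All hidden constants are absolute.

**Users:** There are $N$ users. User $i$ has distinct endpoints $s_i,t_i$ and a continuous, concave, non-decreasing utility $u_i$ on a bounded interval $[0,\bar x_i]$. She sends rate $f_{iP}\ge0$ on each route $P$ between her endpoints, with total $x_i=\sum_Pf_{iP}\le\bar x_i$. A flow $f$ is *feasible* if no link carries more than its capacity.

**Charge:** A *tariff* $p$ gives each route a finite per unit price $p(P)\ge0$, equal to zero on one-node routes, such that:

- (envy-freeness) $p(P')\le p(P)$ whenever $P'$ is a sub-path of $P$;
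- (arbitrage-freeness) $p(P)\le p(P_1)+p(P_2)$ whenever $P$ splits at a node into $P_1$ and $P_2$.

We write $d(u,v)$ for the price of the cheapest route between $u$ and $v$, and $d_i=d(s_i,t_i)$.

**Demand:** At price $\pi$, user $i$ has surplus $S_i(\pi)=\max_x\{u_i(x)-\pi x\}$. Her demand $D_i(\pi)$ is the largest maximizer. Both are non-increasing in $\pi$. An *outcome* is a tariff together with a feasible flow in which every user uses only cheapest routes and $x_i$ attains $S_i(d_i)$. The provider may thus break ties, but may not ration. The revenue of the outcome is $\sum_{i,P}f_{iP}\,p(P)$.

### B. Problem Formulation

For non-negative link prices $q_e$ and $\lambda_e$, we write
$$q(P)=\max_{e\in P}q_e,\qquad \lambda(P)=\sum_{e\in P}\lambda_e .$$
We call the first a *zone tariff* and the second an *item tariff*. Both are tariffs, and so is their sum. Uniform pricing is the zone tariff with all $q_e$ equal.

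A *zone outcome* is an outcome with tariff $q(P)+\lambda(P)$ in which $\lambda_e>0$ only on saturated links. In particular, $\lambda=0$ when capacities are unlimited. Let $OPT$ and $ZONE$ be the suprema of revenue over all outcomes and over zone outcomes, respectively.

**Definition 1 (Price of Simplicity).** *$PoS(G)$ is the least number $\rho$ such that $OPT\le\rho\cdot ZONE$ for all capacities and all users on $G$.*

We use only the following properties of an arbitrary tariff.

**Lemma 1.** *The function $d$ is a pseudometric. The nodes of a route $P$ have $d$-diameter at most $p(P)$. Every closed ball of $d$ induces a connected subgraph of $G$.*

*Proof.* Take cheapest routes $P$ from $u$ to $v$ and $P'$ from $v$ to $w$. Follow $P$ until it first meets $P'$, and then follow $P'$ to $w$. This is a route, and it costs at most $p(P)+p(P')$. This proves the triangle inequality. The second claim follows from envy-freeness. It implies that a cheapest route from the center of a ball to a node of the ball stays in the ball. □

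## IV. Sparse Covers for Arbitrary Metrics

To draw zones, we must cover the network by clusters that are small in price and overlap little. In this section, $d$ is any pseudometric on the vertices of a graph, and all distances refer to $d$. A *region* is a non-empty vertex set that induces a connected subgraph and has diameter at most $1$. Families of sets are finite and may have repeated members.

**Definition 2 (Grouping).** *An $(r,\sigma)$-grouping of a family of sets is a partition of the family into groups, such that the union of each group has diameter at most $r$ and each vertex lies in at most $\sigma$ of these unions. A family is $(r,w)$-small if it can be partitioned into at most $w$ groups whose unions have diameter at most $r$.*

We call $\sigma$ the *overlap*. If a family is split into subfamilies that are grouped separately, their overlaps add. Our goal is to group any family of regions with constant $r$ and overlap polynomial in $h$. We treat tree structures first, then surfaces, and finally general networks.

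### A. Tree Case

Let $\tau$ map the vertices covered by a family of non-empty sets to the nodes of a rooted tree. Let $V_t$ be the set of vertices mapped to $t$ or to a descendant of $t$. The *top* of a set $F$ is the lowest node $t$ with $F\subseteq V_t$. The set $F$ *crosses* $t$ if it meets $V_t$ but is not contained in it.

**Lemma 2.** *Suppose that for every node $t$:*

*(a) the members crossing $t$ form an $(r,w)$-small family;*

*(b) the members with top $t$ have an $(r,\sigma)$-grouping.*

*Then the whole family has a $(12r,\sigma+2w^2)$-grouping.*

*Proof.* Call the union of a group from (b) a *block*. A block has diameter at most $r$ and the same top as its members. It suffices to group the blocks.

If a block crosses $t$, then $t$ is strictly below its top, so one of its members crosses $t$. By (a), the blocks crossing $t$ fall into at most $w$ *classes*, each with a union of diameter at most $3r$. Fix these classes. Choose one vertex in the union of each, and call these vertices the *centers* of $t$.

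For a family $\mathcal B$ of blocks, call a node *active* if it is the top of a block of $\mathcal B$. Say that $\mathcal B$ has *rank at most $j$* if, at every active node, at most $j$ classes contain a block of $\mathcal B$. We show by induction on $j$ that such a family has a $(12r,\sigma+2wj)$-grouping. The case $j=w$ proves the lemma.

For $j=0$, make each block its own group. If two blocks with a common vertex had different tops, the one with the higher top would cross the top of the other. This is impossible at rank $0$, so the overlap is at most $\sigma$.

For $j>0$, scan the active nodes from the root downward and label them as follows. Let $t'$ be the lowest proper ancestor of $t$ that has been labeled a leader. If $t'$ exists and some block of $\mathcal B$ crosses both $t$ and $t'$, then $t$ is a *follower* of $t'$. Otherwise $t$ is a *leader*.

A block *belongs* to a leader if its top is that leader or one of its followers. The block is *absorbed* if it lies in the ball of radius $6r$ around a center of that leader. We assign each absorbed block to one such center. This forms at most $w$ groups per leader, each of diameter at most $12r$. Let $\mathcal B_{t'}$ consist of the unabsorbed blocks belonging to the leader $t'$.

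• *Each $\mathcal B_{t'}$ has rank at most $j-1$.* None of its blocks crosses $t'$. At a follower $t$, some $J\in\mathcal B$ crosses both $t$ and $t'$. The classes of $J$ at $t$ and at $t'$ both contain $J$ and have unions of diameter at most $3r$. So the entire class of $J$ at $t$ lies within $6r$ of a center of $t'$. This class contains a block of $\mathcal B$ but no block of $\mathcal B_{t'}$. We may therefore group each $\mathcal B_{t'}$ by induction.

• *The overlap grows by at most $2w$.* Fix a vertex $v$. Among the blocks of $\mathcal B$ containing $v$, let $J$ have the highest top $t_0$, and let $t'$ be its leader. All these blocks have tops on the path from $t_0$ to $\tau(v)$, and $J$ crosses every node of this path except $t_0$. Hence the path has at most one leader $t''$ strictly below $t_0$, because the next one would have been a follower of $t''$. So every block containing $v$ belongs to $t'$ or $t''$. If it belongs to $t''$, then it meets $J$, lies within $4r$ of a center of $t''$, and is absorbed. Thus $v$ lies in at most $2w$ new groups, and otherwise only in groups of $\mathcal B_{t'}$. □

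To apply this lemma on a surface, we need a suitable tree of intervals. Consider a set of *chords* $(a,b)$ with integer ends $1\le a\le b\le M$, which includes all *trivial* chords $(a,a)$. Two chords *meet* if they share an end or their ends alternate. A chord *leaves* an interval if it has one end inside and one end outside. An interval is *$j$-guarded* if there are at most $j$ chords, called its guards, such that every chord leaving the interval meets a guard.

**Lemma 3.** *There is a rooted binary tree of $3$-guarded intervals, with root $[1,M]$ and singleton leaves, in which the children of each internal node partition it.*

*Proof.* Every chord leaving $[a,b]$ meets $(a,b)$, if the latter is a chord. The root is $0$-guarded. We construct the tree below any $2$-guarded interval $I=[a,b]$ with $a<b$, by induction on its length.

Put $y_0=a-1$ and $g_1=(z_1,y_1)=(a,a)$. While $y_j<b$, let $g_{j+1}=(z_{j+1},y_{j+1})$ be a chord from $[a,y_j]$ to $(y_j,b]$ with the largest right end. If there is none, take the trivial chord at $y_j+1$. The pieces $I_j=(y_{j-1},y_j]$ partition $I$ into shorter intervals, and $I_j\subseteq[z_j,y_j]$. By construction,
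$$\text{no chord joins }[a,y_{j-1}]\text{ to }(y_j,b].\tag{1}$$
In particular, $z_j\in I_{j-1}\cup I_j$ for $j\ge2$.

A chord leaving $I_j$ either leaves $[z_j,y_j]$ and meets $g_j$, or has its other end in $I_{j-1}$ and meets $g_{j-1}$. So every piece is $2$-guarded. By (1), a chord leaving the suffix $(y_j,b]$ either leaves $I$, or has its other end in $I_j$ and meets $g_j$. So every such suffix is $3$-guarded. Split off $I_1,I_2,\dots$ one at a time, and apply induction to each piece. □

### B. Surface Case

A graph is *$k$-almost embeddable* if, after deleting at most $k$ *apex* vertices, it is a union $G_0\cup G_1\cup\dots\cup G_b$ with $b\le k$ and the following properties.

- $G_0$ is embedded in a compact connected surface $\Sigma$ of Euler genus at most $k$ with $b$ boundary circles. It meets the boundary only in vertices.
- The *vortices* $G_1,\dots,G_b$ are pairwise disjoint, and $G_j$ shares with $G_0$ exactly the vertices on the $j$-th circle.
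- $G_j$ has a path decomposition with one bag $B_x$ for each vertex $x$ of that circle, in their order along the circle, with $x\in B_x$ and $|B_x|\le k$.

We first group the regions that reach a vortex, and then reduce all other regions to these.

**Lemma 4.** *In a $k$-almost embeddable graph without apices, any family of regions that each contain a vortex vertex has a $(192,O(k^2))$-grouping.*

*Proof.* A *crosscut* is a path of $G_0$ of diameter at most $3$ that joins two distinct boundary vertices and contains no other boundary vertex.

*Step 1: cutting the surface.* Choose a maximal family of disjoint crosscuts whose removal leaves $\Sigma$ connected, and cut along them to obtain $\Sigma'$. Each cut raises the Euler characteristic by one. The characteristic starts at $2-2k$ or more, and it is at most $1$ for a connected surface with boundary. So there are fewer than $2k$ cuts. Each adds at most one boundary circle, so $\Sigma'$ has at most $3k$ circles.

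By maximality, any crosscut disjoint from the chosen ones separates $\Sigma'$. Its ends lie on one circle, since otherwise a walk around either circle would join its two sides. The two arcs of that circle between its ends lie on different sides.

List the boundary vertices that are not on chosen crosscuts, one circle of $\Sigma'$ after another, each in cyclic order. Identify them with $1,\dots,M$. By the preceding paragraph, two crosscuts that avoid the chosen ones and have alternating ends in this list share a vertex.

Call a boundary vertex *exceptional* if it is an end of a chosen crosscut or is listed first on its circle. There are at most $7k$ of them. Let $X$ be the union of the chosen crosscuts and the bags of the exceptional vertices. The regions meeting $X$ form a $(5,2k+7k^2)$-small family, and we set them aside. Two non-exceptional vertices that are consecutive in a vortex are also consecutive in the list. Hence, for each vortex vertex outside $X$, the indices of the bags containing it form an interval of the list.

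*Step 2: building the tree.* We define $\tau(v)\in[1,M]$ for every vertex $v$ of a remaining region. If $v\in G_0$, choose a path inside one such region from $v$ to a vortex, stopped at its first vortex vertex. This path $Q_v$ lies in $G_0$ and ends at a boundary vertex, which we call $\tau(v)$. If $v\notin G_0$, choose $\tau(v)$ with $v\in B_{\tau(v)}$. In both cases, every vortex vertex $v$ satisfies $v\in B_{\tau(v)}$.

Take as chords the trivial ones and the pairs of ends of crosscuts avoiding $X$. Lemma 3 gives a tree of intervals, and we regard $\tau$ as a map to its leaves.

*Step 3: applying Lemma 2.* Let a remaining region $F$ cross a node $I=[a,b]$. Since $F$ is connected, it contains an edge $uv$ with $\tau(u)\in I$ and $\tau(v)\notin I$.

• Suppose that $uv$ is an edge of $G_0$. The union of $Q_u$, $uv$ and $Q_v$ has diameter at most $3$ and avoids $X$. It therefore contains a crosscut from $\tau(u)$ to $\tau(v)$, whose chord meets one of the three guards of $I$. This crosscut contains an end of the guard or intersects a crosscut representing it. So $\tau(u)$ is within $6$ of the left end of the guard, and all of $F$ is within $8$ of that end.

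• Suppose that $uv$ is a vortex edge. The bag intervals of $u$ and $v$ intersect, and their union meets both $I$ and its complement. So it contains $a$ or $b$. Hence $F$ contains one of the at most $2k$ vertices of $B_a\cup B_b$.

The regions crossing $I$ are therefore $(16,2k+3)$-small, which is condition (a). A region whose top is an internal node crosses its first child. A region whose top is a leaf $\{x\}$ contains a vortex vertex, which must lie in $B_x$. So condition (b) holds with $r=16$ and $\sigma=2k+3$. Lemma 2 completes the proof. □

**Lemma 5.** *In a $k$-almost embeddable graph, every family of regions has a $(384,O(k^2))$-grouping.*

*Proof.* The regions containing an apex are $(2,k)$-small. Lemma 4 handles the other regions that contain a vortex vertex. The rest are connected in $G_0$, which we now view in the closed surface obtained by capping the boundary circles.

In each component of the intersection graph of these regions, run a breadth-first search from one region, and let $\mathcal L_0,\mathcal L_1,\dots$ be the layers. The regions containing a given vertex lie in at most two layers of one component. It is thus enough to group each layer with overlap $O(k^2)$. The first two layers form one group of diameter at most $3$.

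For $j\ge2$, let $A$ be the union of the regions in $\mathcal L_0,\dots,\mathcal L_{j-2}$. It is connected, and it is disjoint from all regions in $\mathcal L_j$. Contract $A$ to one vertex, delete loops, and remove a small open disc around that vertex. Place a new vertex wherever an edge meets the boundary of the disc. Give it the same distances as the other end of its edge. The new vertices form a vortex with singleton bags and no edges.

Each $F\in\mathcal L_j$ meets a region $F'\in\mathcal L_{j-1}$, which in turn meets $A$. Extend $F$ along a path in $F'$ toward $A$ until it reaches a new vertex. The extended sets are connected, have diameter at most $2$, and meet the vortex. Lemma 4, applied to $d/2$, groups them with diameter $384$ and overlap $O(k^2)$. The same grouping works for $\mathcal L_j$. □

### C. General Network Case

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the graph it induces, with each of its adhesion sets made into a clique. We use the structure theorem in the following form.

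**Fact 1** ([24], with the bounds of [25, Theorems 1.1 and 16.1])**.** *Every graph with no $K_{h+1}$ minor has a tree decomposition whose adhesion sets have size at most $k$ and whose torsos are $k$-almost embeddable, where $k=h^{O(1)}$.*

**Theorem 1.** *Let $G$ have no $K_{h+1}$ minor, and let $d$ be any pseudometric on its vertices. Every family of regions has an $(r_0,h^{O(1)})$-grouping, where $r_0=4632$.*

*Proof.* Root the decomposition of Fact 1, and let $W_t$ be the bag at $t$. Let $\tau(v)$ be the highest node whose bag contains $v$. We check the conditions of Lemma 2.

A region crossing $t$ is connected, so it meets the adhesion set between $t$ and its parent. These regions are therefore $(2,k)$-small.

Let a region $F$ have top $t$. The nodes whose bags meet $F$ form a subtree containing $\tau(F)$, so this subtree contains $t$. Thus $F\cap W_t$ is non-empty. It is connected in the torso, because each excursion of a path outside $W_t$ can be replaced by an edge within an adhesion set. Lemma 5 groups the sets $F\cap W_t$ with diameter $384$ and overlap $\sigma=O(k^2)$.

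Group the regions with top $t$ in the same way. The diameter is at most $386$, and a vertex of $W_t$ lies in at most $\sigma$ groups. A vertex $v\notin W_t$ is separated from $W_t$ by one adhesion set of $t$. Every region with top $t$ that contains $v$ meets this set, so $v$ lies in at most $k\sigma$ groups. Lemma 2 now gives a $(12\cdot386,\;k\sigma+2k^2)$-grouping. □

## V. Zone Pricing in General Networks

### A. Constructing the Zones

We first turn covers into random partitions. The next lemma is a form of [20, Theorem 4], and we include a short proof. A partition *splits* a set if no part contains the whole set.

**Lemma 6.** *Let $\delta>0$. Suppose that a finite pseudometric space $V$ has clusters $C_j$ of diameter at most $\kappa\delta$, such that every ball of radius $2\delta$ lies in a cluster and every point lies in at most $\sigma$ clusters, where $\sigma\ge3$. Then there is a random partition into parts of diameter at most $\kappa\delta$ that splits each set $Y$ with probability at most $3\lceil\ln\sigma\rceil\operatorname{diam}(Y)/\delta$.*

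*Proof.* Put $m=\lceil\ln\sigma\rceil$ and
$$\psi_j(v)=\min\{\delta,\,[d(v,V\setminus C_j)-\delta]_+\},$$
where the distance to the empty set is infinite. Each $\psi_j$ is $1$-Lipschitz and vanishes outside $C_j$. Every $v$ has $\psi_j(v)=\delta$ for some $j$. Draw independent unit exponential variables $\xi_j$, and assign $v$ to the index minimizing $\xi_j/\psi_j(v)^m$. Each part then lies in a cluster.

Let $\eta=\operatorname{diam}(Y)$. We may assume that $\eta\le\delta$. Let $a_j$ and $b_j$ be the maximum and minimum of $\psi_j$ on $Y$. If $a_j>0$, then $Y\subseteq C_j$. So there are at most $\sigma$ such indices, and all sums below range over them.

All of $Y$ is assigned to $j$ if $\xi_j/b_j^m<\xi_l/a_l^m$ for all $l\ne j$. These events are disjoint, and the $j$-th has probability at least $b_j^m/\sum_la_l^m$. By Hölder's inequality, $Y$ is therefore split with probability at most
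$$\frac{\sum_j(a_j^m-b_j^m)}{\sum_ja_j^m}\le m\eta\,\frac{\sum_ja_j^{m-1}}{\sum_ja_j^m}\le\frac{m\eta\,\sigma^{1/m}}{(\sum_ja_j^m)^{1/m}}\le\frac{3m\eta}{\delta}.\qquad\square$$

As in [16], we now combine partitions at all scales. The resulting zone tariff never undercuts the given one and rarely exceeds it by much.

**Lemma 7.** *There is a number $\beta=O(\log h)$ with the following property. For every tariff $p$ on $G$, there is a random zone tariff $q$ such that:*

*(i) always, $q(P)\ge d(u,v)$ for every route $P$ with ends $u,v$;*

*(ii) $\Pr[q(P)>y\,p(P)]\le\beta/y$ for every $y>0$ and every route with $p(P)>0$.*

*Proof.* By Lemma 1, the balls of radius $2\delta$ are regions for the pseudometric $d/(4\delta)$. Theorem 1 thus supplies the clusters required by Lemma 6, with $\kappa=4r_0$ and $\sigma=h^{O(1)}$. So for every integer $j$ there is a random partition $\Pi_j$, with parts of diameter at most $2^j$, that splits a set $Y$ with probability at most $\gamma\operatorname{diam}(Y)/2^j$. Here $\gamma=O(\log h)$.

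Sample $\Pi_j$ for the finitely many $j$ such that some distance lies in $(2^j,2^{j+1}]$. Let $q_e$ be the largest $2^{j+1}$ such that $\Pi_j$ separates the ends of $e$, or zero if there is none.

If $2^j<d(u,v)\le2^{j+1}$, then $\Pi_j$ separates $u$ from $v$. It therefore separates the ends of some link of $P$, which gives (i).

If $q(P)>y\,p(P)$, then the nodes of $P$ are split by some $\Pi_j$ with $2^j>y\,p(P)/2$. These nodes have diameter at most $p(P)$. Summing the geometric series gives (ii) with $\beta=4\gamma$. □

### B. Revenue Guarantee

The tariff $q$ is too expensive, so we scale it down, following [14]. Lower prices may overload links, and the congestion prices needed to correct this affect other users. The next lemma shows that these effects cost only an additive $2$ in the ratio.

**Lemma 8.** *Let $(p,f^*)$ be an outcome, and let $q$ be a zone tariff satisfying (i) of Lemma 7. For every $\ell\in(0,1)$,*
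$$\Big(2+\ln\frac1\ell\Big)\,ZONE\;\ge\;\Gamma:=\sum_{i,P}f^*_{iP}\,[p(P)-\ell q(P)]_+ .$$

*Proof.* For $\alpha>0$, define
$$W(\alpha)=\max_{f\text{ feasible}}\ \sum_iu_i(x_i)-\alpha\sum_{i,P}f_{iP}\,q(P).$$
This is a concave program on a compact set, and the zero flow satisfies the capacity constraints strictly. So it has a maximizer $f^\alpha$ and multipliers $\lambda^\alpha_e\ge0$ that vanish on unsaturated links. The flow $f^\alpha$ maximizes the Lagrangian, which separates over users. Therefore $f^\alpha$ and the tariff $\alpha q(P)+\lambda^\alpha(P)$ form a zone outcome.

Let $\pi_i(\alpha)$ be the price faced by user $i$ in this outcome. Put $Q(\alpha)=\sum f^\alpha_{iP}\,q(P)$ and $\Lambda(\alpha)=\sum\lambda_e^\alpha c_e$, where the latter sum is over links of finite capacity. Computing the revenue and applying strong duality give
$$\alpha Q(\alpha)+\Lambda(\alpha)\le ZONE,\qquad W(\alpha)=\sum_iS_i(\pi_i(\alpha))+\Lambda(\alpha).\tag{2}$$
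The function $W$ is a maximum of affine functions, and $-Q(\alpha)$ is a subgradient at $\alpha$. Hence
$$W(\ell)-W(1)=\int_\ell^1Q(\alpha)\,d\alpha\le ZONE\cdot\ln\frac1\ell .\tag{3}$$

We next bound the same difference from below. Write $a_i=\pi_i(\ell)$ and $b_i=\pi_i(1)$, and let $x_i^*$ and $x_i^1$ be the rates in $f^*$ and $f^1$. By (i), $b_i\ge d_i$. We claim that
$$S_i(a_i)-S_i(b_i)\ge x_i^*\,[d_i-a_i]_+-x_i^1\,[a_i-b_i]_+ .\tag{4}$$

• If $a_i\le d_i$, buying $x_i^*$ at price $a_i$ gives surplus $S_i(d_i)+x_i^*(d_i-a_i)$, and $S_i(d_i)\ge S_i(b_i)$.

• If $d_i<a_i\le b_i$, the claim follows from the monotonicity of $S_i$.

• If $a_i>b_i$, buying $x_i^1$ at price $a_i$ gives surplus $S_i(b_i)-x_i^1(a_i-b_i)$.

Every route $P$ of user $i$ satisfies $a_i\le\ell q(P)+\lambda^\ell(P)$. If she uses $P$ in $f^*$, then $d_i=p(P)$, so
$$[d_i-a_i]_+\ge[p(P)-\ell q(P)]_+-\lambda^\ell(P).$$
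If she uses $P$ in $f^1$, then $b_i\ge q(P)$, so $[a_i-b_i]_+\le\lambda^\ell(P)$. Finally, every feasible flow satisfies $\sum f_{iP}\lambda^\ell(P)\le\Lambda(\ell)$. Summing (4) over users gives
$$\sum_i\big(S_i(a_i)-S_i(b_i)\big)\ge\Gamma-2\Lambda(\ell).$$
By (2), it follows that
$$W(\ell)-W(1)\ge\Gamma-\Lambda(\ell)-\Lambda(1)\ge\Gamma-2\,ZONE .$$
Together with (3), this proves the lemma. □

We can now prove the main upper bound.

**Theorem 2.** *In the model of Section III, every network $G$ satisfies*
$$PoS(G)\le\ln\ln h+2\ln\ln\ln h+O(1).$$

*Proof.* Take $\beta$ from Lemma 7, enlarged if necessary so that $L=\ln\beta\ge2$, and put $\ell=1/(\beta L^2)$. Fix an outcome $(p,f^*)$ and draw $q$ as in Lemma 7.

A route with $p(P)>0$ has $q(P)\le\beta L\,p(P)$ with probability at least $1-1/L$. In that event, $p(P)-\ell q(P)\ge(1-1/L)\,p(P)$. So the expectation of $\Gamma$ is at least $(1-1/L)^2$ times the revenue of $(p,f^*)$. Lemma 8 gives
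$$OPT\le\frac{2+L+2\ln L}{(1-1/L)^2}\,ZONE=\big(L+2\ln L+O(1)\big)\,ZONE .$$
The theorem follows, since $L\le\ln\ln h+O(1)$. □

The large exponent in Fact 1 affects only the additive constant, and only through its logarithm. Two cases do not need Fact 1 at all. For planar networks, Lemma 5 supplies the cover. For the bound with $n$ in place of $h$, the $n$ balls themselves form the cover.

### C. Lower Bounds

We now show that Theorem 2 is tight on every network. The proof counts price lists on a graph of large girth, as in lower bounds for distance oracles [26] and for succinct mechanisms [14]. A user with *value* $b$ and *size* $z$ has utility $bx$ on $[0,z]$.

**Theorem 3.** *Let $G$ have unlimited capacities and a $K_h$ minor, with $h$ sufficiently large. Let $\mathcal T$ be any set of at most $\exp(h\ln^2h)$ tariffs. There are users from whom an item tariff earns at least $\ln\ln h-\ln\ln\ln h-O(1)$ times as much as every zone tariff and every tariff in $\mathcal T$. Consequently, every network satisfies*
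$$PoS(G)\ge\ln\ln h-\ln\ln\ln h-O(1).$$

*Proof.* Put $\Delta=\lceil\ln^7h\rceil$ and $k=\lfloor\ln(h/2)/\ln\Delta\rfloor$. Let $H$ be an edge-maximal graph on $\{1,\dots,h\}$ with degrees at most $\Delta$ and no cycle of length at most $k$. Any two vertices of degree below $\Delta$ are within distance $k-1$, since otherwise we could join them. So there are at most $\Delta^k\le h/2$ such vertices, and $H$ has $m\ge h\Delta/4$ edges.

Let $V_1,\dots,V_h$ be the branch sets of the minor, and choose a terminal $v_a\in V_a$ for each $a$. For every edge $aa'$ of $H$, create a user of size $1$ between $v_a$ and $v_{a'}$. Draw the values $b_{aa'}\in\{1,\dots,k\}$ independently, with $\Pr[b_{aa'}\ge j]=1/j$. Their mean is at least $\ln k+1/k$.

*An item tariff collects all values.* Give price $0$ to links inside a branch set. For each edge $aa'$ of $H$, give price $b_{aa'}$ to the links between $V_a$ and $V_{a'}$. Give price $k$ to all other links. User $aa'$ has a route of price $b_{aa'}$. A route of hers that avoids the links between $V_a$ and $V_{a'}$ either uses a link of price $k$ or follows at least $k$ edges of $H$. It thus costs at least $k\ge b_{aa'}$. So the revenue is $\sum b_{aa'}$.

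*There are few zone tariffs to consider.* Replacing each $q_e$ by $\min\{\lceil q_e\rceil,k+1\}$ applies the same map to every user's price. Since values are integers, this does not lower revenue. The prices between terminals then form an ultrametric with values in $\{0,\dots,k+1\}$, which is determined by a weighted minimum spanning tree. There are at most $h^{h-2}(k+2)^{h-1}\le\exp(h\ln^2h)$ possibilities.

*Each fixed price list earns little.* At a fixed price $\pi$, a user pays at most $\pi\mathbf 1[\pi\le b_{aa'}]$. These variables are independent, lie in $[0,k]$, and have mean at most $1$. By Hoeffding's inequality, their sum exceeds $m(1+1/k)$ with probability at most
$$\exp(-2m/k^4)\le\exp(-\tfrac12h\ln^3h).$$
The same bound holds for the event $\sum b_{aa'}<m\ln k$. By a union bound over $\mathcal T$ and the ultrametrics, some choice of values avoids all these events. For that choice, the revenue ratio is at least
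$$\frac{\ln k}{1+1/k}\ge\ln k-1=\ln\ln h-\ln\ln\ln h-O(1).$$
For bounded $h$, the final statement of the theorem holds by the choice of the additive constant. □

The two schemes of [1] have a much larger worst-case loss, even on a line.

**Theorem 4.** *On a line with $n=2^J$ nodes and unlimited capacities, there are users from whom a zone tariff earns $Jn$, while every item tariff and every uniform price earns less than $3.5n$.*

*Proof.* For each level $j=1,\dots,J$, divide the nodes into consecutive segments of $2^j$ nodes. Each segment has a user between its ends, whose value and size are both $2^{j/2}$. Give the middle link of each level-$j$ segment the price $2^{j/2}$. Under this zone tariff every user pays her value, so each level yields $n$.

Under an item tariff, consider the maximal segments whose users buy. They are disjoint, and they contain all users who buy. In such a segment of level $j$, the link prices sum to at most $2^{j/2}$. The level-$i$ users inside it have disjoint routes, so together they pay at most $2^{i/2}2^{j/2}$. The sum over $i\le j$ is less than $3.5\cdot2^j$, and the total is less than $3.5n$.

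Under a uniform price $\pi$, level $j$ yields at most $n\pi/2^{j/2}$ if $\pi\le2^{j/2}$, and nothing otherwise. This geometric series is also less than $3.5n$. □

### D. A Consequence for Region Intersection Graphs

Theorem 1 also has a use outside pricing. Let $R$ be a connected graph that is the intersection graph of connected vertex sets of $G$. Give each set a weight $\omega(F)\ge0$, and give the edge $FF'$ of $R$ the length $(\omega(F)+\omega(F'))/2$. Lee [21] proved padding parameter $O(h^2)$ for the resulting shortest-path metric.

**Corollary 1.** *If $G$ has no $K_{h+1}$ minor, then for every $\theta>0$ this metric has a random partition into parts of diameter at most $\theta$ that splits each set $Y$ with probability $O(\log h)\operatorname{diam}(Y)/\theta$.*

*Proof.* Delete the vertices of $G$ that lie in no set. Map each remaining vertex to the lightest set containing it, and pull the metric of $R$ back to a pseudometric $d$.

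Consider a ball of radius $2\delta$ in $R$ with more than one member. Each member has weight at most $4\delta$, so it is within $4\delta$ of the image of any of its vertices. The union of the members is therefore connected in $G$ and has $d$-diameter at most $12\delta$. Group these unions by Theorem 1, and merge the corresponding balls. This gives clusters in $R$ of diameter at most $(12r_0+8)\delta$.

If a set belongs to a cluster, then all its vertices lie in the union of that group. So each set is in $h^{O(1)}$ clusters. Add the one-member balls as clusters, and apply Lemma 6 with $\delta=\theta/(12r_0+8)$. □

## VI. Computation and Extension to Multiple Time Slots

In this section, capacities are unlimited. As in [1], we compare with outcomes in which every user faces a price in $[1,\bar p]$. Let $OPT_{\bar p}$ be the supremum of their revenues. We use the candidate prices of [1], namely the $K=1+\lfloor\ln\bar p/\ln(1+\epsilon)\rfloor$ powers of $1+\epsilon$ in this range. We ask each user for her demand at each candidate price.

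For a connected node set $U$ and a candidate price $\pi$, consider zone tariffs on $G[U]$ whose link prices are candidates no larger than $\pi$. Let $\Phi(U,\pi)$ be their best revenue from users with both endpoints in $U$. This is zero for a single node. Otherwise, we have the Bellman equation
$$\Phi(U,\pi)=\max_{\pi'\le\pi,\ (U_1,U_2)}\Big\{\pi'\sum_{i\in\mathcal N(U_1,U_2)}D_i(\pi')+\Phi(U_1,\pi')+\Phi(U_2,\pi')\Big\}.\tag{5}$$
Here $\pi'$ is a candidate price, $(U_1,U_2)$ partitions $U$ into two connected sets, and $\mathcal N(U_1,U_2)$ is the set of users with one endpoint in each.

**Theorem 5.** *With unlimited capacities, a zone tariff with revenue at least $OPT_{\bar p}/((1+\epsilon)PoS(G))$ can be computed from $NK$ demand queries and $O(NK+3^nn^2K)$ arithmetic operations. On a line, $O(NK+n^3K)$ operations suffice.*

*Proof.* We first verify (5). Given tariffs for $U_1$ and $U_2$, price all links between them at $\pi'$. Users in $\mathcal N(U_1,U_2)$ then pay $\pi'$, and no other user gains by leaving her side. Conversely, under any zone tariff, a minimum spanning tree contains a cheapest route for every pair. Delete a most expensive tree link, of price $\pi'$, to obtain $U_1$ and $U_2$. Setting all non-tree links to $\pi'$ changes no user's price. This gives the reverse inequality.

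There are at most $3^n$ pairs $(U_1,U_2)$. After aggregating demands by endpoints, each sum takes $O(n^2)$ operations, and the maximum over $\pi'$ is a running maximum. On a line there are $O(n^3)$ pairs, and prefix sums evaluate each sum in constant time.

For the revenue bound, fix an outcome with prices $d_i\in[1,\bar p]$ and rates $x_i^*$. Replace user $i$ by a user of value $d_i$ and size $x_i^*$. The outcome keeps its revenue, so $ZONE$ for the new users is at least a $1/PoS(G)$ fraction of that revenue.

In any zone tariff, replace $q_e$ by the largest candidate not exceeding $\max\{q_e,1\}$. A user's price that was at most $d_i$ remains at most $d_i$, and it falls by at most a factor $1+\epsilon$. At such a price the original user demands at least $x_i^*$. The dynamic program does at least as well as every tariff obtained in this way. □

Now consider one link and $T$ time slots, where each user needs a constant rate over an interval of slots. This is a line with $T$ links. A tariff is any monotone and subadditive price on intervals. A zone tariff charges each request the highest slot price during its interval.

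**Theorem 6.** *For a single link with unlimited capacity, $T$ time slots and requests of any length, a constant fraction of $OPT_{\bar p}$ can be obtained with $NK$ demand queries and $O(NK+T^3K)$ operations, where $K=1+\lfloor\log_2\bar p\rfloor$. Prices that add over slots can lose a factor $\Omega(\log T)$ when $\bar p\ge\sqrt{T+1}$.*

*Proof.* Apply Theorems 2 and 5 to the line, with $\epsilon=1$. For the second claim, apply Theorem 4 with $n$ the largest power of two not exceeding $T+1$. The zone prices used there lie in $[1,\sqrt n]$. □

## VII. Conclusion and Future Work

We have determined the price of simplicity of zone pricing on every undirected network with route choice. It is $\ln\ln h$ up to lower-order terms, for arbitrary capacities and concave utilities with bounded rates. Charging the maximum link price rather than the sum reduces the worst-case loss from at least logarithmic to doubly logarithmic, and to a constant on planar networks.

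Several questions remain. Our constants are not optimized, and the exact loss on lines and planar networks is unknown. The proofs do not cover direction-dependent prices, congestion delays, or prescribed routes in networks with cycles. It would also be useful to identify further topologies on which good zone prices can be found in polynomial time.
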